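\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\At}{\mathit{At}}
\newcommand{\tl}{\mathit{tl}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{A Short Proof that Unification in the\\
Description Logic $\EL$ is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unification in the Description Logic $\EL$ asks whether given concept terms
become equivalent under some substitution for their variables. Baader and
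Morawska proved that this problem is NP-complete. We give a short,
self-contained proof of their theorem. A unification problem is solvable iff its
subterms can be labeled with sets of its own atoms, subject to a few conditions
on unions and inclusions and to an acyclicity condition. That such a labeling
yields a unifier follows by one induction on the structure of terms. The proof
uses no flattening, no reduced forms, no minimal unifiers, and no subsumption
algorithm.
\end{abstract}

\section{Introduction}

Description logics \cite{Handbook} describe the notions of an application domain
by \emph{concept terms}. In the logic $\EL$, these terms are formed from concept
names by conjunction, existential restriction, and the top concept. One notion
can often be described in several inequivalent ways. For instance, an electric
bicycle may appear in an ontology both as
\[
\mathsf{Bicycle}\sqcap\exists\,\mathsf{part}.(\mathsf{Motor}\sqcap\mathsf{Electric})
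\quad\text{and as}\quad
\mathsf{Vehicle}\sqcap\mathsf{Two\_wheeled}\sqcap\exists\,\mathsf{part}.\mathsf{E\_motor}.
\]
The difference disappears once $\mathsf{Bicycle}$ is replaced by
$\mathsf{Vehicle}\sqcap\mathsf{Two\_wheeled}$ and $\mathsf{E\_motor}$ by
$\mathsf{Motor}\sqcap\mathsf{Electric}$. The search for such replacements is
called \emph{unification}. It was introduced into description logics by Baader
and Narendran \cite{BaNa01}.

Baader and Morawska \cite{BaMo09,BaMo10} showed that $\EL$-unification is
NP-complete. They take the lower bound from K\"usters' work on matching
\cite{Kues01}. For the upper bound, they flatten the problem and choose a reduced
unifier that is minimal in a well-founded order. A replacement argument shows
that this unifier is \emph{local}: it is obtained by unfolding an acyclic
assignment of sets of input atoms to the variables. Such an assignment can be
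guessed, and then tested with the polynomial subsumption algorithm for acyclic
TBoxes \cite{Baad03}.

The same authors later gave a much simpler proof by a reduction to SAT
\cite{BaMoSAT}; see \cite{BaBM16} for an extension of this reduction. It is the
simplest earlier proof that we know of, and the closest to ours. The problem is
again flattened. A valuation then describes the subsumption relation between
atoms, together with an order on the variables, and clauses impose transitivity
and the structural properties of subsumption. Every ground unifier gives a
satisfying valuation. The work lies in the converse: one builds a substitution
from the valuation, and must prove, by a well-founded induction with a case
analysis on pairs of atoms, that the guessed subsumptions hold under this
substitution.

In this paper, we remove the need for that induction. We label \emph{every
subterm} $C$ of the problem with a set $L(C)$ of atoms, and unfold each label
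into a concept term $\val{C}$ before any substitution is defined. Subsumption
between subterms is represented by inclusion between their labels. It therefore
holds between the terms $\val{C}$ for a trivial reason: a larger label gives a
conjunction with more conjuncts. All that is left to check is that
$C\mapsto\val{C}$ commutes with the constructors up to equivalence, and so acts
as a substitution. Flattening, transitivity conditions, and a final subsumption
test are all unnecessary.

We retain several ideas from the earlier proofs. Acyclic assignments of sets of
atoms, and the use of role depth to establish acyclicity, come from
\cite{BaMo10}. Reading the certificate off the subsumptions that hold under an
arbitrary unifier comes from \cite{BaMoSAT}. Our hardness proof is a variant of
the one in \cite{Kues01}, which also encodes a binary choice by two constants
below existential restrictions. The only result that we use without proof is the
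NP-completeness of \textsc{Set Splitting}. The separate theorem of \cite{BaMo10}
that $\EL$ has unification type zero is not treated here.

Section~\ref{sec:unif} contains the definitions, and Section~\ref{sec:subs}
proves the standard facts about subsumption that we need. NP-completeness is
proved in Section~\ref{sec:decision}, where we also derive locality and the
extension to acyclic TBoxes.

\section{Unification in $\EL$}\label{sec:unif}

We recall the logic first, and then the decision problem.

\subsection{The Description Logic $\EL$}

\emph{Concept terms} are given by the grammar
\[
C,D \ ::=\ \top \ \mid\ A \ \mid\ C\sqcap D \ \mid\ \exists r.C,
\]
where $A$ ranges over concept names and $r$ over role names. An
\emph{interpretation} $\I$ has a nonempty domain $\Delta$, a set
$A^\I\subseteq\Delta$ for each concept name, and a relation
$r^\I\subseteq\Delta\times\Delta$ for each role name. One puts
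\[
\top^\I=\Delta,\qquad (C\sqcap D)^\I=C^\I\cap D^\I,\qquad
(\exists r.C)^\I=\{x\mid (x,y)\in r^\I\text{ for some }y\in C^\I\}.
\]
We write $C\sqsubseteq D$, and say that $D$ \emph{subsumes} $C$, if
$C^\I\subseteq D^\I$ for every $\I$. Mutual subsumption is written $C\equiv D$.
Up to $\equiv$, conjunction is associative, commutative, and idempotent, with
unit $\top$. We may thus form the conjunction of any finite set of terms, the
empty conjunction being $\top$. The constructors are monotone with respect to
$\sqsubseteq$, and hence respect $\equiv$.

Concept names and terms of the form $\exists r.C$ are \emph{atoms}. The set
$\tl(C)$ of \emph{top-level atoms} of $C$ is given by $\tl(\top)=\emptyset$,
$\tl(C\sqcap D)=\tl(C)\cup\tl(D)$, and $\tl(E)=\{E\}$ for an atom $E$. Each of
these atoms subsumes $C$. The \emph{role depth} $\rd(C)$ is the greatest number
of nested existential restrictions in $C$.

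\subsection{Unification of concept terms}

Each concept name is either a \emph{variable} or a \emph{constant}. A
\emph{substitution} $\sigma$ assigns a concept term to each variable, and
$\sigma(C)$ results from $C$ by simultaneously replacing every variable $X$ with
$\sigma(X)$. A substitution is \emph{ground} if its values contain no variables.

\begin{defi}
An \emph{$\EL$-unification problem} is a finite set $\Gamma$ of equations
$C\equiv^? D$ between concept terms. A \emph{unifier} of $\Gamma$ is a
substitution $\sigma$ with $\sigma(C)\equiv\sigma(D)$ for all these equations.
\emph{$\EL$-unification} is the problem of deciding whether a given $\Gamma$ is
\emph{solvable}, that is, has a unifier.
\end{defi}

\section{Subsumption in $\EL$}\label{sec:subs}

The following facts are well known \cite{BaKM99,Kues01,BaMo10}. We include the
usual canonical model argument for them.

\begin{lem}\label{lem:subs}
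Let $C,D$ be concept terms and $A$ a concept name.
\begin{enumerate}[(1)]
\item $C\sqsubseteq A$ iff $A\in\tl(C)$.
\item $C\sqsubseteq\exists r.D$ iff there is $\exists r.C'\in\tl(C)$ with
      $C'\sqsubseteq D$.
\item If $C\sqsubseteq D$, then $\rd(C)\geq\rd(D)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\U$ be the interpretation whose domain is the set of all concept terms, with
\[
A^\U=\{C\mid A\in\tl(C)\},\qquad r^\U=\{(C,C')\mid \exists r.C'\in\tl(C)\}.
\]
By induction on $D$, the following two implications hold for all $C$:
\[
\tl(D)\subseteq\tl(C)\ \Longrightarrow\ C\in D^\U,
\qquad\qquad
C\in D^\U\ \Longrightarrow\ C\sqsubseteq D.
\]
Only the case $D=\exists r.D'$ is not immediate. For the first implication, we
have $(C,D')\in r^\U$, and $D'\in (D')^\U$ by induction. For the second, there is
$\exists r.C'\in\tl(C)$ with $C'\in (D')^\U$, and induction gives
$C\sqsubseteq\exists r.C'\sqsubseteq\exists r.D'$.

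The first implication yields $C\in C^\U$, so $C\sqsubseteq D$ implies
$C\in D^\U$. Hence $C\sqsubseteq D$ iff $C\in D^\U$, and (1) and (2) can be read
off the definition of $\U$. Finally, (3) follows by induction on $D$. Again, only
$D=\exists r.D'$ needs comment: by (2) there is $\exists r.C'\in\tl(C)$ with
$C'\sqsubseteq D'$, and so $\rd(C)\geq 1+\rd(C')\geq 1+\rd(D')$.
\end{proof}

\section{The decision problem}\label{sec:decision}

Let $\Gamma$ be any $\EL$-unification problem. We write $\Sub$ for the set of all
subterms of the two sides of its equations, and $\At$ for the set of constants
and existential restrictions in $\Sub$. Variables do not belong to $\At$.

\begin{defi}\label{def:label}
A \emph{labeling} of $\Gamma$ assigns a set $L(C)\subseteq\At$ to each
$C\in\Sub$ such that the following conditions hold, the first two whenever the
terms concerned are in $\Sub$.
\begin{enumerate}
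\item[(L1)] $L(\top)=\emptyset$, \ $L(A)=\{A\}$ for constants $A$, \ and \
            $L(C\sqcap D)=L(C)\cup L(D)$.
\item[(L2)] $\exists r.C\ \in\ L(\exists r.C)\ \subseteq\
            \{\exists r.D\in\At\mid L(D)\subseteq L(C)\}$.
\item[(L3)] $L(C)=L(D)$ for every equation $C\equiv^? D$ of $\Gamma$.
\item[(L4)] The directed graph on $\Sub$ with an edge $C\to D$ whenever
            $\exists r.D\in L(C)$ for some $r$ is acyclic.
\end{enumerate}
\end{defi}

One should think of $L(C)$ as a list of atoms of the problem that are to subsume
$C$ after substitution.

\begin{exa}
The problem $\{\exists r.X\sqcap\exists r.A\equiv^?\exists r.X\}$ from
\cite{BaMo10}, with variable $X$ and constant $A$, has the labeling
\begin{gather*}
L(X)=L(A)=\{A\},\qquad L(\exists r.A)=\{\exists r.A\},\\
L(\exists r.X)=L(\exists r.X\sqcap\exists r.A)=\{\exists r.X,\exists r.A\}.
\end{gather*}
It describes the unifier $X\mapsto A$. The problem $\{X\equiv^?\exists r.X\}$ has
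no labeling, since (L2) and (L3) force $\exists r.X\in L(X)$, and thus the loop
$X\to X$.
\end{exa}

The next two lemmas show that $\Gamma$ is solvable iff it has a labeling.

\begin{lem}[Soundness]\label{lem:sound}
If $\Gamma$ has a labeling, then it has a ground unifier.
\end{lem}

\begin{proof}
Let $L$ be a labeling. By recursion along the finite acyclic graph of (L4),
define for each $C\in\Sub$ the variable-free term
\[
\val{C}\ :=\ \bigsqcap_{A\in L(C)}A\ \ \sqcap
             \bigsqcap_{\exists r.D\in L(C)}\exists r.\val{D},
\]
where $A$ ranges over constants. Each element of $L(C)$ contributes one conjunct,
which does not depend on $C$. Therefore
\begin{equation}\tag{$*$}
L(D)\subseteq L(C)\quad\text{implies}\quad\val{C}\sqsubseteq\val{D}.
\end{equation}
Put $\sigma(X):=\val{X}$ for the variables of $\Gamma$, and $\sigma(X):=\top$ for
all others. We show that $\sigma(C)\equiv\val{C}$ for all $C\in\Sub$, by
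induction on the structure of terms.

For variables, this is the definition. By (L1), we have $\val{\top}\equiv\top$,
$\val{A}\equiv A$, and $\val{C\sqcap D}\equiv\val{C}\sqcap\val{D}$, which settles
these three cases. Now consider $\exists r.C$. By (L2), one conjunct of
$\val{\exists r.C}$ is $\exists r.\val{C}$, and every conjunct has the form
$\exists r.\val{D}$ with $L(D)\subseteq L(C)$. By $(*)$, all these conjuncts
subsume $\exists r.\val{C}$. Hence
\[
\val{\exists r.C}\ \equiv\ \exists r.\val{C}\ \equiv\ \exists r.\sigma(C)
\ =\ \sigma(\exists r.C),
\]
and the induction is complete. For each equation $C\equiv^? D$ of $\Gamma$, (L3)
and $(*)$ now give $\sigma(C)\equiv\val{C}\equiv\val{D}\equiv\sigma(D)$.
\end{proof}

\begin{lem}[Completeness]\label{lem:complete}
If $\Gamma$ has a unifier, then it has a labeling.
\end{lem}

\begin{proof}
Let $\gamma$ be any unifier, and put
\[
L(C):=\{E\in\At\mid\gamma(C)\sqsubseteq\gamma(E)\}.
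\]
For $E\in\At$, the term $\gamma(E)$ is an atom of the same kind as $E$, since
$\gamma(A)=A$ and $\gamma(\exists r.D)=\exists r.\gamma(D)$.
\begin{enumerate}
\item[(L1)] By Lemma~\ref{lem:subs}(1,2), no atom subsumes $\top$, the only atom
that subsumes $A$ is $A$, and an atom subsumes a conjunction of two terms iff it
subsumes one of them.
\item[(L2)] Clearly $\exists r.C\in L(\exists r.C)$. If $E\in L(\exists r.C)$,
then Lemma~\ref{lem:subs}(1,2) gives $E=\exists r.D$ with
$\gamma(C)\sqsubseteq\gamma(D)$, and hence $L(D)\subseteq L(C)$.
\item[(L3)] If $\gamma(C)\equiv\gamma(D)$, then $L(C)=L(D)$.
\item[(L4)] If $C\to D$, then $\gamma(C)\sqsubseteq\exists r.\gamma(D)$ for some
$r$. Thus $\rd(\gamma(C))>\rd(\gamma(D))$ by Lemma~\ref{lem:subs}(3), which
excludes cycles.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}[Baader and Morawska]\label{thm:main}
$\EL$-unification is NP-complete. It is NP-hard already for problems with one
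role name, two constants, and no variables on the right-hand sides.
\end{thm}

\begin{proof}
If $\Gamma$ has size $n$, then $|\At|\leq|\Sub|\leq n$, so a map $L$ from $\Sub$
to subsets of $\At$ can be guessed with at most $n^2$ bits. Conditions
(L1)--(L3) amount to polynomially many comparisons of sets, and (L4) is an
acyclicity test on at most $n$ vertices. By Lemmas~\ref{lem:sound}
and~\ref{lem:complete}, the problem is in NP.

For hardness, we reduce from the NP-complete problem \textsc{Set Splitting}
\cite[Problem SP4]{GaJo79}: given subsets $S_1,\ldots,S_m$ of a finite set $V$,
is there $W\subseteq V$ such that every $S_i$ meets both $W$ and $V\setminus W$?
Take distinct constants $A,B$, a variable $X_v$ for each $v\in V$, and the
equations
\[
\bigsqcap_{v\in S_i}\exists r.X_v\ \equiv^?\ \exists r.A\sqcap\exists r.B
\qquad(1\leq i\leq m).
\]
If $W$ is a splitting, we obtain a unifier by mapping $X_v$ to $A$ for $v\in W$
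and to $B$ otherwise.

Conversely, let $\gamma$ be a unifier, and put
$W:=\{v\in V\mid\gamma(X_v)\sqsubseteq A\}$. By Lemma~\ref{lem:subs}(2), each
$S_i$ has elements $u,v$ with $\gamma(X_u)\sqsubseteq A$ and
$\gamma(X_v)\sqsubseteq B$. In particular, $u\in W$. The same lemma, applied to
$\exists r.A\sqcap\exists r.B\sqsubseteq\exists r.\gamma(X_v)$, shows that
$A\sqsubseteq\gamma(X_v)$ or $B\sqsubseteq\gamma(X_v)$. If $v$ were in $W$, we
would get $A\sqsubseteq B$ or $B\sqsubseteq A$, both of which are false. So
$v\notin W$, and $W$ is a splitting.
\end{proof}

This completes the proof of the main theorem. We close the section with two
companion results of \cite{BaMo10}.

\begin{rem}[Locality]
Start from a unifier $\gamma$, and construct $L$ and then $\sigma$ as in the two
lemmas. Since $\val{D}\equiv\sigma(D)$ for all $D\in\Sub$, every variable $X$ of
$\Gamma$ satisfies $\sigma(X)\equiv\bigsqcap_{E\in L(X)}\sigma(E)$. Thus $\sigma$
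is local up to equivalence. Moreover, $\gamma(C)\sqsubseteq\val{C}$ by induction
along the graph of (L4): we have $\gamma(C)\sqsubseteq A$ for $A\in L(C)$, and
$\gamma(C)\sqsubseteq\exists r.\gamma(D)\sqsubseteq\exists r.\val{D}$ for
$\exists r.D\in L(C)$. So $\gamma(X)\sqsubseteq\sigma(X)$ for all variables $X$
of $\Gamma$. The minimal unifiers of \cite{BaMo10} are the ground unifiers that
are maximal for this pointwise subsumption order. If $\gamma$ is one of them, it
is therefore equivalent to the local unifier $\sigma$ on the variables of
$\Gamma$.
\end{rem}

An \emph{acyclic TBox} $\T$ consists of definitions
$A_1\doteq T_1,\ldots,A_k\doteq T_k$ of distinct constants $A_i$ by concept terms
$T_i$, numbered so that $A_j$ occurs in $T_i$ only if $j<i$. Let $\sigma$ be a
substitution whose values contain no $A_i$. A \emph{model of $\sigma(\T)$} is an
interpretation $\I$ with $A_i^\I=\sigma(T_i)^\I$ for all $i$. We call $\sigma$ a
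unifier of $\Gamma$ \emph{modulo $\T$} if $\sigma(C)^\I=\sigma(D)^\I$ for all
such models and all equations $C\equiv^? D$ of $\Gamma$.

\begin{cor}
Deciding whether a given $\EL$-unification problem has a unifier modulo a given
acyclic TBox is NP-complete.
\end{cor}

\begin{proof}
Hardness is the case $k=0$. For membership, we use the reduction of
\cite{BaMo10}: let $\Gamma':=\Gamma\cup\{A_i\equiv^? T_i\mid 1\leq i\leq k\}$,
with the $A_i$ now regarded as variables.

Given $\sigma$ as above, extend it to $\sigma'$ by putting
$\sigma'(A_i):=\sigma'(T_i)$ for $i=1,\ldots,k$ in turn. In a model of
$\sigma(\T)$, the terms $\sigma(C)$ and $\sigma'(C)$ denote the same set. Also,
$\sigma'(C)$ contains no $A_i$, and every interpretation can be made a model of
$\sigma(\T)$ by reinterpreting only the $A_i$. Hence $\sigma$ unifies $\Gamma$
modulo $\T$ iff $\sigma'$ unifies $\Gamma'$.

It remains to see that a solvable $\Gamma'$ has a unifier of the form $\sigma'$.
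By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, it has a ground unifier $\tau$,
whose values thus contain no $A_i$. Let $\sigma$ be the restriction of $\tau$ to
the original variables. Then $\sigma'(A_i)\equiv\tau(A_i)$ by induction on $i$,
so $\sigma'$ unifies $\Gamma'$. Now apply Theorem~\ref{thm:main} to $\Gamma'$.
\end{proof}

\section{Conclusion}

We have reproved the NP-completeness of $\EL$-unification, using labelings of
subterms as certificates. The two directions of the argument rest on different
properties of $\EL$. Passing from a labeling to a unifier needs only the
semilattice laws and the monotonicity of existential restrictions. Passing from a
unifier to a labeling needs only Lemma~\ref{lem:subs}. Although the unifier
described by a labeling may be exponentially large, the verifier never has to
construct it or reason about it.

\end{document}
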